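\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf Minimizing Sums of Truncated Convex Functions in Almost Linear Time under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact algorithms for minimizing a sum of $n$ truncated convex functions of $d$ parameters solve one convex problem for each of roughly $n^d$ regions, and in the worst case the exponent is believed to grow with $d$. We show that the measurement noise of the underlying statistical model removes this obstacle. When the responses carry Gaussian noise, an exact global minimizer over a bounded box can be found, with high probability and in every fixed dimension, using an expected $n^{1+o(1)}$ function evaluations and $n^{o(1)}$ convex problems. The mean responses may contain outliers of any size, and no identifiability is assumed. The result covers every coercive convex loss, given as a black box, under a nondegenerate design. For piecewise polynomial losses and for indicators of convex bodies it covers every bounded design. In particular, $\ell_0$-penalized outlier detection, maximum consensus regression and polytope placement can be solved exactly in almost linear time.
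\end{abstract}

\section{Introduction}

Truncating the loss is a classical way to protect an estimator from outliers, and $\ell_0$-penalized outlier models lead to it directly \citep{she}. The resulting objective is no longer convex. We consider the problem
\begin{equation}\label{model}
\min_{\beta\in\Theta}F(\beta),\qquad F(\beta)=\sum_{i=1}^n\min\{f_i(y_i-X_i\beta),\lambda_i\},
\end{equation}
where $\Theta\subset\RR^d$, the responses $y_i$ lie in $\RR^k$, the $X_i$ are $k\times d$ design matrices, and the $f_i$ are convex.

\citet{liu} showed that a sum of truncated convex functions can be minimized globally by listing the regions cut out by the truncation boundaries and solving one convex problem per region. For quadratic functions their algorithm takes $O(n\log n)$ time when $d=1$ and $O(n^2\log n)$ time when $d=2$. It has two limitations. Its cost grows at least like $n^d$, which led them to give up global optimality in higher dimensions. It also needs boundaries simple enough to be intersected, and they left other classes of convex functions for future work.

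Other exact enumeration methods also have an exponent that grows with $d$ \citep{ask,lauer}; Lauer's bound for truncated least squares is $O(n^{d+1})$. Mixed-integer formulations \citep{barratt,vandessel} and branch-and-bound methods for truncated and trimmed losses \citep{huang,meng} can be effective in practice, but we know of no almost linear bound for them. In the worst case none should be expected: \citet{chin} proved that maximum consensus regression is W[1]-hard in $d$.

The data in the statistical applications are not worst-case data, however. The model from which \eqref{model} is derived says that
\begin{equation}\label{noise}
y_i=\mu_i+\epsilon_i,\qquad \epsilon_1,\ldots,\epsilon_n\ \text{i.i.d. } N(0,\sigma^2I_k).
\end{equation}
We show that this removes both limitations. The means $\mu_i$ are fixed, unknown and possibly unbounded, so they can encode outliers. The design is fixed and is not perturbed.

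After subtracting $\lambda_i$ from $f_i$ we may take $\lambda_i=0$. Write $\ell_i=\min\{f_i,0\}$ and $C_i=\{r:f_i(r)\le0\}$, and let $\Ball(r,a)$ be the closed Euclidean ball with center $r$ and radius $a$. Fix $B\ge2$. Throughout, $\|X_i\|\le1$, $C_i\subseteq\Ball(0,B)$, and $\Theta$ is a closed axis-parallel box in $[-B,B]^d$.

\begin{definition}
The losses are of \emph{continuous type} if each $f_i$ is real-valued, $f_i(0)\le-1/B$, and $\ell_i$ is $B$-Lipschitz. They are of \emph{indicator type} if $f_i=-w_i$ on a closed convex set $C_i\supseteq\Ball(0,1/B)$ and $f_i=\infty$ elsewhere, with $1/B\le w_i\le B$. They are \emph{piecewise polynomial} if each $C_i$ is a union of at most $B$ closed convex pieces, each given by at most $B$ polynomial inequalities, on which $f_i$ is a given polynomial, all degrees being at most $B$.
\end{definition}

Every coercive real-valued convex loss, truncated above its value at zero, is of continuous type for some $B$. A \emph{convex subproblem} is the minimization of $\sum_{i\in I}f_i(y_i-X_i\beta)$, for a given index set $I$, over a polytope with at most $4d$ facets. An \emph{operation} is an arithmetic operation, square root or comparison on real numbers, or one evaluation of one $f_i$.

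\begin{theorem}\label{main}
Fix $d,k,B$ and $\sigma>0$. Assume \eqref{noise} and one of the following:
\begin{enumerate}
\item[(i)] the losses are of indicator type;
\item[(ii)] the losses are of continuous type, and $\sum_{i:|\mu_i|\le B}X_i^TX_i\succeq(n/B)I_d$;
\item[(iii)] the losses are of continuous type and piecewise polynomial.
\end{enumerate}
For all large $n$, the algorithm of Section~\ref{sec:alg} returns an exact global minimizer of \eqref{model} with probability at least $1-n^{-2}$. In expectation it uses $n\,e^{O(\sqrt{\log n})}$ operations and solves $e^{O(\sqrt{\log n})}$ convex subproblems. Probability and expectation refer to the noise, and all constants depend only on $d,k,B,\sigma$.
\end{theorem}

In cases (i) and (ii) the losses are black boxes, and their boundaries may intersect any number of times. In cases (i) and (iii) the design may be arbitrarily ill-conditioned. In all cases $\EE F$ may have many minima or be nearly flat, so the minimizer cannot be located by a consistency argument.

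The algorithm searches through finer and finer cells, and two facts make it work. First, convexity limits how far $F$ can be from a polynomial on a cell. The kinks inside the sets $C_i$ contribute no larger an order of fluctuation than the truncation itself. Second, few cells come within this fluctuation of the minimum. To prove this, we discard at random a few observations that are truncated on a given cell, but only barely. The objective is unchanged on the cell and rises away from it, while the law of the data hardly changes. So a cell is not much more likely to be nearly optimal than to lie next to the minimizer.

The use of noise to avoid worst cases is the theme of smoothed analysis \citep{spielman}, in which isolation arguments were developed by \citet{beier}. Counting near-extremal objects by random deletion goes back to \citet{clarkson}. \citet{grill} analyzed a multiscale search for the maximum of a Brownian path by counting near-optimal points. Our analysis draws on all of these ideas.

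Section~\ref{sec:app} gives applications. Section~\ref{sec:methods} shows that the noise is necessary, and then presents the algorithm and its analysis. Section~\ref{sec:disc} discusses what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Applications}\label{sec:app}

\subsection{Outlier detection in linear models}

In the mean-shift model, $y_i=x_i^T\beta^*+\gamma_i+\epsilon_i$ with i.i.d.\ $N(0,\sigma^2)$ errors, and observation $i$ is an outlier when the fixed shift $\gamma_i$ is nonzero. Penalizing the number of nonzero $\gamma_i$ and minimizing over them leaves
\begin{equation}\label{tls}
\sum_{i=1}^n\min\{(y_i-x_i^T\beta)^2,\lambda\};
\end{equation}
see \citet{she} and \citet[Proposition 2.1]{liu}. A convex subproblem is now a least squares problem and takes $O(n)$ operations. By case (iii), \eqref{tls} can be minimized exactly over a bounded box with $n^{1+o(1)}$ expected operations, for every bounded design and every choice of the $\gamma_i$.

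The box can be dropped if a fixed fraction of the data, however small, is clean and the covariates do not concentrate near a hyperplane.

\begin{proposition}\label{unconstrained}
Fix $d$, positive constants $\sigma,\nu,\zeta$, and $\lambda\ge4\sigma^2$. Suppose that $|x_i|\le1$, that $\gamma_i=0$ for at least $\nu n$ indices, and that for each unit vector $v$ at most $\nu n/4$ indices have $|x_i^Tv|<\zeta$. Then a randomized algorithm finds a global minimizer of \eqref{tls} over $\RR^d$ with probability $1-O(1/n)$, using $n\,e^{O(\sqrt{\log n})}$ expected operations.
\end{proposition}

\begin{example}
Case (iii) includes the truncated absolute, quantile and Huber losses, and truncated positive definite quadratic forms of vector residuals. Case (ii) includes the truncations of $|r|^p$ for real $p\ge1$, of $\log\cosh r$, and of any norm on $\RR^k$. Its design condition holds when $|\beta^*|\le B$ and the Gram matrix of the clean observations is at least $(n/B)I_d$.
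\end{example}

\subsection{Convex shape placement}

Let $S\subset\RR^d$ be a convex body with the origin in its interior, and let $y_1,\ldots,y_n$ be weighted points whose positions have Gaussian errors. Finding the translate $\beta+S$, $\beta\in\Theta$, that covers the greatest weight is case (i), with $X_i=I_d$ and $C_i=S$. The classical bound for a disk in the plane is $O(n^2)$ \citep{chazelle}. Theorem~\ref{main} needs $n^{1+o(1)}$ membership tests and $n^{o(1)}$ convex feasibility problems, for any shape in any fixed dimension.

If $S$ is a fixed polytope, each feasibility problem is a linear program and takes $O(n)$ operations \citep{megiddo}, so the total cost is $n^{1+o(1)}$. The same holds for maximum consensus regression, where $k=1$ and $C_i$ is an interval.

\section{Methods}\label{sec:methods}

We first check that Theorem~\ref{main} is due to the noise and not to the boundedness assumptions. The reduction of \citet{chin} does not settle this, because its inlier threshold shrinks with $n$.

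\begin{proposition}\label{hard}
Unless the Exponential Time Hypothesis fails, there is no computable $g$ for which \eqref{tls} can be minimized over $[0,1]^d$ in worst-case time $g(d)n^{o(d)}$. This holds even when $\lambda=1$, $|x_i|\le1$, $|y_i|\le2$, and all inputs are rationals with $O(\log n)$ bits.
\end{proposition}

\subsection{Notations}

Let $\alpha=1$ for the continuous type and $\alpha=0$ for the indicator type, with $0^0=1$. Put
\[
\rho=B^{-2},\quad \tau=\rho/4,\quad \kappa=\rho/(8B),\quad D=\lceil\sqrt{\log_2n}\,\rceil,\quad R=2^{MD}.
\]
For both types, $\Ball(0,\rho)\subseteq C_i$ and $|\ell_i|\le2B^2$. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d,k,B,\sigma$. The integer $M$ is a sufficiently large constant depending on the same quantities, and $n$ is large in terms of all of them. Thus
\[
R=e^{O(\sqrt{\log n})},\qquad R^{-D}\le n^{-M},\qquad \max\{2^{dD},(B+1)^D\}\le\sqrt R,
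\]
and $e^{-\Omega(R)}$ is smaller than any fixed power of $1/n$.

Let $L=(1+\sqrt d)B+4$, $U=\Ball(0,L)$ and $U_0=\{y:L-1\le|y|\le L\}$. If $|y_i|\ge L-1$, the $i$th term of $F$ vanishes at all points within distance one of $\Theta$. Call $A=\{i:y_i\in U\}$ the \emph{active set}. In the algorithm and its analysis, all indices range over $A$.

\begin{proposition}\label{active}
With probability at least $1-n^{-d-5}$, the set $A$ takes a value, called \emph{regular}, with the following properties.
\begin{enumerate}
\item[(a)] Given $A$, the $y_i$ with $i\in A$ are independent and have densities on $U$ between $1/R$ and $R$.
\item[(b)] For each $i\in A$, the unconditional probability that $y_i\in U$ is at least $n^{-M/2}$.
\item[(c)] In case (ii), for every unit vector $v$, there are $\Omega(n)$ active indices with $|X_iv|=\Omega(1)$.
\end{enumerate}
\end{proposition}

\subsection{Two properties of truncated convex functions}

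For $0\le a\le\tau$, define the shell
\[
H_i(a)=(1+a/\rho)C_i\setminus(1-a/\rho)C_i .
\]
Membership in it takes two evaluations of $f_i$. Let $\omega_i(r,a)$ be the least uniform error with which an affine function approximates $\ell_i$ on $\Ball(r,a)$.

\begin{proposition}\label{rough}
\begin{enumerate}
\item[(a)] The shell $H_i(a)$ has volume $O(a)$. The ball $\Ball(r,a)$ lies in $C_i$ if $r\in(1-a/\rho)C_i$, and misses $C_i$ if $r\notin(1+a/\rho)C_i$.
\item[(b)] If $\sqrt k\,a\le\tau$, then $\omega_i(r,a)\le Ba^\alpha$ and $\int\omega_i(r,a)^2\,dr=O(a^{1+2\alpha})$.
\end{enumerate}
\end{proposition}

The truncation boundary alone produces effects of this order, in every direction.

\begin{proposition}\label{entry}
For each $s\in\RR^k$ with $0<|s|\le\tau$ there is a set $W_i(s)$ of volume $\Omega(|s|)$ such that every $r\in W_i(s)$ satisfies $\kappa|s|\le\dist(r,C_i)\le|s|$ and
\[
-\ell_i(r-us')=\Omega(|s|^\alpha)\quad\text{whenever } |s'-s|\le\kappa|s|,\ u\ge1,\ |us'|\le\tau .
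\]
\end{proposition}

\subsection{Cells adapted to the design}

The search passes through the \emph{levels} $\eta=2^jn^{-\alpha}$, for $j=\lceil2\log_2n\rceil,\ldots,1,0$. The number $\eta$ sets the accuracy of a level. Since the design may be degenerate, the cells must be allowed to be long in some directions and short in others. Define
\[
\pi(a)=\frac{a^\alpha}{a^\alpha+\eta},\qquad \Psi(a)=a\,\pi(a)^2,\qquad \Phi(\delta)=\sum_i\Psi(|X_i\delta|),
\]
\[
K=\{\delta\in\RR^d:|\delta|\le\tau,\ \Phi(\delta)\le R^{13}\}.
\]
The function $\Psi$ is linear if $\alpha=0$, and $\Psi''(a)=6a\eta^2/(a+\eta)^4$ if $\alpha=1$. Hence it is increasing and convex. It also satisfies
\begin{equation}\label{psi}
\Psi(ua)\le u\Psi(a)\quad(0\le u\le1),\qquad \Psi(ua)\le u^3\Psi(a)\quad(u\ge1).
\end{equation}
As $\Psi(a)\le a$, the set $K$ is a symmetric convex body between $\Ball(0,\tau/n)$ and $\Ball(0,\tau)$.

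Such a body can be approximated by an ellipsoid within a factor $d^{O(1)}$, using $(\log n)^{O(1)}$ operations and membership tests \citep[Chapter 4]{gls}. From the ellipsoid we obtain a parallelepiped $P^0$, centered at the origin, with
\[
cR^{-23}K\subseteq P^0\subseteq R^{-23}K,\qquad c=c(d)>0.
\]
The \emph{cells} of the level are the closed tiles $P=t+P^0$ of the lattice tiling of $\RR^d$ by $P^0$. We only consider cells that meet $\Theta$. Put
\[
a_i=\max_{\delta\in P^0}|X_i\delta|,\qquad b_i=\max_{\delta\in K}|X_i\delta|,
\]
so that $a_i\le R^{-23}b_i$ and $b_i\le\tau$. An index is \emph{light} if $a_i^\alpha\le\eta$, and \emph{heavy} otherwise. All these objects depend on the responses only through $A$.

\begin{proposition}\label{cells}
\begin{enumerate}
\item[(a)] We have $\sum_i\Psi(b_i)\le d^3R^{13}$ and $\sum_i\Psi(a_i)\le R^{-9}$.
\item[(b)] Each level has at most $n^{d+1}$ cells, and the first has $O(R^{23d})$. Each cell meets $O(1)$ cells of the next level. Each point lies in $t+K$ for $O(R^{23d})$ cell centers $t$.
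\item[(c)] The sum of the heavy $a_i$ is at most $4R^{-9}$. At the last level, $\sum_ia_i\le5R^{-3}$. If $A$ is regular, heavy indices occur only in case (iii).
\end{enumerate}
\end{proposition}

\subsection{The general algorithm}\label{sec:alg}

Fix a cell $P=t+P^0$, and write $r_i=y_i-X_it$ and $h_i(\beta)=\ell_i(y_i-X_i\beta)$. Identify $P$ affinely with $[-1,1]^d$. Let $\Pi$ be tensor-product polynomial interpolation at $D+1$ equally spaced nodes per coordinate. It reproduces polynomials of total degree at most $D$. Its norm for the supremum norm on $P$ is at most $2^{dD}$, since the $j$th univariate Lagrange polynomial is bounded by $\binom Dj$. The \emph{surrogate} of $F$ on $P$ is
\[
S_P=\Pi\Big(\sum_{i\text{ light}}h_i\Big)+\sum_{i\text{ heavy}}h_i .
\]
Interpolation approximates a single term poorly near its kinks. But the errors are independent and almost unbiased, so they largely cancel.

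In case (iii), say that a heavy index \emph{crosses} $P$ if $\Ball(r_i,a_i)$ meets the boundary of a piece of $C_i$. All other heavy terms are polynomials on $P$. At the last level, define
\[
I_P=\{i:r_i\in(1-a_i/\rho)C_i\},\qquad J_P=\{i:r_i\in H_i(a_i)\}.
\]
A cell is \emph{crowded} if more than $D$ heavy indices cross it, or if it belongs to the last level and $|J_P|>D$.

Divide $\Theta$ into $O(1)$ closed boxes of diameter at most $\tau/2$, called \emph{blocks}. For each block $Q$ do the following.
\begin{enumerate}
\item At the first level, list all cells that meet $Q$. At each later level, list the cells that meet both $Q$ and a cell kept at the preceding level.
\item For each listed cell, compute a number $v_P$ within $\eta$ of $\min_{P\cap Q}S_P$. Keep $P$ if $v_P$ exceeds the least of these numbers by at most $2R^2\eta$. Then go to the next level.
\item For each cell $P$ kept at the last level and each $J\subseteq J_P$, minimize $\sum_{i\in I_P\cup J}f_i(y_i-X_i\beta)$ over $P\cap Q$.
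\end{enumerate}
Return the point with the least value of $F$ among those found in Step 3. Stop and report failure if a listed cell is crowded, or if a heavy index occurs in case (ii).

Step 3 does not require the chosen terms to be untruncated at the solution. That this is harmless is the observation of \citet[Proposition 3.2]{liu}.

\subsection{Time complexity analysis}\label{sec:cost}

Forming $S_P$ takes $nD^{O(1)}$ operations. To minimize it we use the following result of \citet{renegar}: whether a Boolean combination of $s$ polynomial inequalities of degree at most $m\geq2$ has a solution in $\RR^d$ can be decided with $(sm)^{O(d)}$ operations and evaluations of the Boolean function. For each of the at most $D$ crossing indices we choose a piece of $C_i$ or the complement of $C_i$. This gives at most $(B+1)^D$ regions, on each of which $S_P$ is a polynomial of degree $O(D)$. Then $O(\log n)$ steps of bisection give $v_P$. So a listed cell costs $nR^{O(1)}$ operations.

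It remains to show that the surrogates are accurate and that few cells are kept.

\begin{proposition}\label{accuracy}
Given a regular $A$, the following holds with probability at least $1-n^{-d-5}$. No cell of any level is crowded, and every cell satisfies $\sup_P|F-S_P|\le R^2\eta/2$.
\end{proposition}

Call a cell \emph{near-optimal} for a block $Q$ if it meets $Q$ and $\min_{P\cap Q}F\le\min_QF+4R^2\eta$. These minima exist because $F$ is lower semicontinuous. The next proposition is the main step.

\begin{proposition}\label{count}
Given a regular $A$, the expected number of near-optimal cells is $O(R^{23d})$ for each block and each level.
\end{proposition}

\section{Discussion}\label{sec:disc}

In fixed dimension, and under the noise model that motivates it, the truncated problem costs no more than $n^{o(1)}$ convex problems and passes over the data. The number of regions formed by the truncation boundaries plays no role.

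The result has limits. The factor $R^{23d}$ is enormous at realistic sample sizes, so this is a complexity result and we report no experiments. The algorithm is correct with high probability over the noise, but it gives no certificate for a particular data set. The outliers must carry noise like the other observations, and their means may not depend on the noise.

We do not know whether the design condition in case (ii) can be removed. Without it heavy terms appear, and we cannot minimize the sum of a polynomial and black-box convex functions quickly enough. Discrete responses, as in the Poisson model of \citet{liu}, are also not covered, nor are problems such as image restoration in which $d$ grows with $n$.

\clearpage
\begin{center}\textbf{\large Supplementary Materials}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

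\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{unconstrained}]
We use Theorem~\ref{main}, which is proved independently below. Rescale $y$ and $\beta$ so that $\lambda=1$ and $\sigma\le1/2$, and take $\ell_i(r)=\min\{r^2-1,0\}\in[-1,0]$. A global minimizer $\hat\beta$ exists, because $F$ is the minimum of finitely many least squares objectives. A clean term has expectation at most $-3/4$ at $\beta^*$. By Hoeffding's inequality, $F(\hat\beta)\le F(\beta^*)\le-\nu n/2$ except with exponentially small probability. In that case at least $\nu n/2$ indices are inliers, meaning that $|y_i-x_i^T\hat\beta|\le1$.

Draw a tuple $T$ of $d$ independent uniform indices. Given the earlier draws, with probability at least $\nu/4$ the next one is an inlier whose $x_i$ is at distance at least $\zeta$ from the span of the earlier vectors. So with probability at least $(\nu/4)^d$, all of $T$ are inliers and the matrix $X_T$ with rows $x_i^T$ has $|\det X_T|\ge\zeta^d$. Its inverse is then bounded by a constant. Among $O(\log n)$ tuples, one has these properties with probability at least $1-1/n$.

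To choose the search region while leaving noise in the data, we use the randomization device of \citet{rasines}. Generate $\tilde y_i=y_i+\tilde\epsilon_i$ with fresh $N(0,\sigma^2)$ variables. With probability at least $1-1/n$, all $|\tilde\epsilon_i|\le\log n$. For a good tuple, $\hat\beta$ is then within $O(\log n)$ of $X_T^{-1}\tilde y_T$. Cover this neighborhood by unit cubes, for every drawn tuple with $|\det X_T|\ge\zeta^d$. This gives $O(\log^{d+1}n)$ cubes.

Given $\tilde y$ and the tuples, the cubes are fixed, and the $y_i$ are independent Gaussians with variance $\sigma^2/2$. Translating a cube to the origin changes only their means. Apply case (iii) of Theorem~\ref{main} to each cube and return the best point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hard}]
Let $h(r)=\min\{r^2,1\}$. For $z,m\in[0,1]$,
\begin{equation}\label{gadget}
h(m-z)=(z-m)^2,\qquad h(m+1-z)+h(m-1-z)=2+(z-m)^2-2|z-m|.
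\end{equation}
Let $S=\{s_1<\cdots<s_p\}\subset[0,1]$ consist of multiples of $1/q$. Put $g_j=q(s_{j+1}-s_j)$, $m_j=(s_j+s_{j+1})/2$, $m=(s_1+s_p)/2$ and $G=\sum_jg_j\le q$. Then
\[
(2q-G)(z-m)^2+\sum_jg_j\{(z-m_j)^2-2|z-m_j|\}=2q\dist(z,S)^2+\text{constant}.
\]
Indeed, $\sum_jg_jm_j=Gm$, so both sides have derivative $4q(z-s_1)$ for $z<m_1$. Both have second derivative $4q$ away from the $m_j$, and both derivatives jump by $-4g_j$ at $m_j$. By \eqref{gadget}, on $[0,1]$ the function $2q\dist(z,S)^2$ is, up to a constant, a sum of between $2q$ and $3q$ terms $h(y-z)$ with $|y|\le2$.

We now encode cliques in the manner of \citet{chin}. Take a graph on $\{0,\ldots,N-1\}$ with at least one edge. Let $q=N(N+1)$, let $S_V=\{v/N:0\le v<N\}$, and let $S_E=\{(Nu+v)/q:u\text{ and }v\text{ are adjacent}\}$. The function
\[
2q\sum_{a=1}^d\dist(\beta_a,S_V)^2+2q\sum_{a<b}\dist\Big(\frac{N\beta_a+\beta_b}{N+1},S_E\Big)^2
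\]
vanishes somewhere in $[0,1]^d$ exactly when the graph has a $d$-clique. Up to a constant it is an instance of the stated form with $n=O(d^2N^2)$. Under the Exponential Time Hypothesis, $d$-clique cannot be decided in time $g(d)N^{o(d)}$ \citep{chen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{active}]
With probability at least $1-n^{-d-6}$, all $|\epsilon_i|$ are $O(\sqrt{\log n})$. Then every active index has $|\mu_i|=O(\sqrt{\log n})$, which is a property of the set $A$ alone. Given $A$, the active responses are independent Gaussians conditioned to lie in $U$. On $U$, the logarithm of each Gaussian density is at least $-O(\log n)$ and varies by $O(\sqrt{\log n})$. These constants do not involve $M$, so (a) and (b) hold when $M$ is large.

In case (ii), each index with $|\mu_i|\le B$ is active with probability $\Omega(1)$. By Hoeffding's inequality applied to each entry, $\sum_{i\in A}X_i^TX_i\succeq\Omega(n)I_d$ except with exponentially small probability. Since $|X_iv|\le1$, this implies (c).
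\end{proof}

\begin{proof}[Proof of Proposition~\ref{rough}]
(a) The volume is $\{(1+a/\rho)^k-(1-a/\rho)^k\}\vol C_i$. The other claims follow from $\Ball(0,a)\subseteq(a/\rho)C_i$ and the identity $uC_i+vC_i=(u+v)C_i$ for $u,v\ge0$.

(b) Approximation by a constant gives $\omega_i\le Ba^\alpha$. For the indicator type, $\omega_i$ vanishes outside $H_i(a)$, which proves the claim.

For the continuous type it suffices to show that $\int\omega_i\,dr=O(a^2)$. Put $h=\sqrt k\,a$. Outside $(1+h/\rho)C_i$ we have $\omega_i=0$, and $H_i(h)$ contributes $O(a^2)$. Now let $r\in(1-h/\rho)C_i$. The convex hull of the points $r\pm he_j$, $1\le j\le k$, contains $\Ball(r,a)$ and lies in $C_i$, where $\ell_i=f_i$. Subtract an affine function that supports $f_i$ at $r$. The difference is nonnegative and convex, so on this hull it is at most the sum of its values at the vertices. Hence
\[
\omega_i(r,a)\le\sum_{j=1}^k\{\ell_i(r+he_j)-2\ell_i(r)+\ell_i(r-he_j)\}.
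\]
A line parallel to $e_j$ meets $(1-h/\rho)C_i$ in an interval. The integral of the $j$th summand over this interval telescopes to two integrals of $\ell_i(\cdot+he_j)-\ell_i$ over intervals of length $h$. It is therefore at most $2Bh^2$. Integrating over the lines gives $O(a^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{entry}]
Let $e=s/|s|$. For $z\perp e$ with $|z|\le\rho/2$, let $q=q(z)=z+\phi e$ be the last point of $C_i$ on the ray from $z$ in direction $e$. Since $\Ball(z,\rho/2)\subseteq C_i\subseteq\Ball(0,B)$, we have $\rho/2\le\phi\le B$. Define
\[
W_i(s)=\{q(z)+ve:\ z\perp e,\ |z|\le\rho/2,\ |s|/4\le v\le|s|/2\}.
\]
Its volume is $\Omega(|s|)$ by Fubini's theorem. Let $r=q+ve$ be one of its points. If $\nu$ is an outer unit normal to $C_i$ at $q$, then $\nu^T(q-z)\ge\rho/2$, so $\nu^Te\ge4\kappa$. Thus $\kappa|s|\le4\kappa v\le\dist(r,C_i)\le v\le|s|$.

Next, $r-us=q-v'e$ with $v'=u|s|-v$. Since $u|s|\le2u|s'|\le\rho/2$, we have $u|s|/2\le v'\le\phi$. The convex hull of $q$ and $\Ball(z,\rho/2)$ lies in $C_i$. It contains the ball about $q-v'e$ of radius $v'\rho/(2\phi)\ge2\kappa u|s|$. Therefore $x=r-us'$ satisfies $\Ball(x,\kappa|s|)\subseteq C_i$.

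For the indicator type this gives $-\ell_i(x)\ge1/B$. For the continuous type, put $\theta=\kappa|s|/B$. Then $(1+\theta)x\in C_i$, and convexity gives $f_i(x)\le\frac{\theta}{1+\theta}f_i(0)\le-\theta/(2B)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cells}]
(a) Choose $v_1,\ldots,v_d\in K$ with the largest determinant in absolute value. By Cramer's rule, each point of $K$ is a combination of them with coefficients in $[-1,1]$. So $b_i\le\sum_j|X_iv_j|$. By \eqref{psi} and convexity, $\Psi(b_i)\le d^2\sum_j\Psi(|X_iv_j|)$. Summing over $i$ gives the first bound. The second follows from $\Psi(a_i)\le R^{-23}\Psi(b_i)$.

(b) The cells are small and have volume $\Omega(R^{-23d}\vol K)$. Always $K\supseteq\Ball(0,\tau/n)$, and at the first level $\eta\ge n$ and $K=\Ball(0,\tau)$. This gives the first two counts. Halving $\eta$ multiplies $\Psi$ by a factor between $1$ and $4$, so the next body $K'$ satisfies $K/4\subseteq K'\subseteq K$. The next-level cells that meet $t+P^0$ lie in $t+3R^{-23}K$, and by volume there are $O(1)$ of them. Likewise, the cells with $\beta\in t+K$ lie in $\beta+2K$, so there are $O(R^{23d})$ of them.

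(c) A heavy index has $\pi(a_i)\ge1/2$, so $a_i\le4\Psi(a_i)$. The same holds for all indices at the last level when $\alpha=0$. At the last level with $\alpha=1$, we have $\eta=1/n$. The indices with $a_i\le R^{-3}\eta$ contribute at most $R^{-3}$. The others have $a_i\le4R^6\Psi(a_i)$ and contribute at most $4R^{-3}$.

In case (i), $\eta\ge1$ and every index is light. In case (ii), a heavy index would give a $\delta\in P^0$ with $|\delta|>\eta$. By Proposition~\ref{active}(c), $\Omega(n)$ indices would then have $a_i=\Omega(\eta)$. This gives $\sum_i\Psi(a_i)=\Omega(n\eta)=\Omega(1)$, contradicting (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{accuracy}]
Fix a cell $P$. We show that it fails with probability $O(n^{-M})$. A union bound over the $O(n^{d+1}\log n)$ cells then completes the proof.

\emph{Crowding.} The $a$-neighborhood of the boundary of a convex subset of $\Ball(0,B)$ has volume $O(a)$ for $a\le1$. So a heavy index crosses $P$ with probability $O(Ra_i)$. The same bound holds for $i\in J_P$, by Proposition~\ref{rough}(a). By Proposition~\ref{cells}(c), each of the two counts is a sum of independent indicators with total mean at most $1/R$. It reaches $D$ with probability at most $R^{-D}\le n^{-M}$.

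\emph{Size of the errors.} Write $F-S_P=\sum_{i\text{ light}}E_i$ with $E_i=h_i-\Pi h_i$. Since $\Pi$ reproduces affine functions,
\[
\sup_P|E_i|\le(1+2^{dD})\,\omega_i(r_i,a_i)\le R\eta .
\]
A light index has $a_i^{1+2\alpha}\le4\eta^2\Psi(a_i)$. By Propositions \ref{active}(a), \ref{rough}(b) and \ref{cells}(a),
\begin{equation}\label{variance}
\sum_{i\text{ light}}\EE\sup_PE_i^2\le O(R^2)\,\eta^2\sum_i\Psi(a_i)\le\eta^2 .
\end{equation}

\emph{Bias.} Let $\bar h_i(\beta)$ be the mean of $h_i(\beta)$ under the unconditioned Gaussian law. The $D$th derivative of the Gaussian density in a unit direction has $L^1$ norm at most $\sigma^{-D}\sqrt{D!}$. So on $P$, the function $\bar h_i$ is within $O(1)(a_i/\sigma)^D$ of its Taylor polynomial of degree $D-1$ at $t$. As $a_i\le R^{-23}$, it follows that $\sup_P|\bar h_i-\Pi\bar h_i|\le R^{-D}$. The error $E_i$ vanishes when $y_i\notin U$. Its conditional mean is therefore $(\bar h_i-\Pi\bar h_i)/\Pr(y_i\in U)$, and Proposition~\ref{active}(b) gives
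\[
|\EE E_i(\beta)|\le n^{-M/2}\le\eta/n^2\qquad(\beta\in P).
\]

\emph{Uniformity.} Divide $P$ into $n^{2d}$ translates of $n^{-2}P^0$, and fix one of them, $P'$, with center $t'$. For the continuous type, a light $h_i$ oscillates by $O(\eta/n^2)$ on $P'$. For the indicator type, it oscillates by at most $B\le B\eta$. It is constant on $P'$ unless $y_i-X_it'\in H_i(a_i/n^2)$, which has probability $O(R/n^2)$. The polynomial $\Pi h_i-h_i(t)$ is bounded by $R\eta$ on $P$. By Markov's inequality for derivatives of polynomials, it oscillates by $O(D^2R\eta/n^2)$ on $P'$.

For either choice of sign, the independent variables $Z_i=\sup_{P'}(\pm E_i)$ therefore satisfy $\sum_i\EE Z_i\le O(D^2R\eta/n)\le\eta$. They are bounded by $R\eta$, and their total variance is at most $\eta^2$ by \eqref{variance}. Bernstein's inequality gives $\Pr(\sum_iZ_i>R^2\eta/2)\le e^{-\Omega(R)}$. Sum this over both signs and all $P'$.
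\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
Fix a cell $P=t+P^0$ that meets $Q$, so that $Q\subseteq\Ball(t,\tau)$. Let $\mathcal E_P$ be the set of data for which every minimizer of $F$ on $Q$ lies in $t+K$. We will prove that
\begin{equation}\label{key}
\Pr(P\text{ is near-optimal})\le2\Pr(y\in\mathcal E_P)+e^{-\Omega(R)}.
\end{equation}
By Proposition~\ref{cells}(b), any $y$ belongs to $O(R^{23d})$ of the sets $\mathcal E_P$, and there are at most $n^{d+1}$ cells. Summing \eqref{key} over the cells thus proves the proposition.

\emph{Step 1: discarding observations.} Put $\pi_i=\pi(b_i)$ and
\[
Y_i=\{z\in\RR^k:a_i<\dist(z-X_it,C_i)\le b_i\}.
\]
This set lies in $U\setminus U_0$, and it has volume $O(b_i)$ by Proposition~\ref{rough}(a). Define new data $y'$ independently for each $i$. If $y_i\in Y_i$, then with probability $R^{-9}\pi_i$ \emph{discard} observation $i$: draw $y_i'$ afresh from the law of $y_i$ conditioned on $U_0$. In all other cases let $y_i'=y_i$.

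Let $F'$ be the objective for $y'$. A discarded term was nonpositive everywhere and zero on $P$, and it becomes zero on all of $Q$. Hence
\begin{equation}\label{monotone}
F'=F\ \text{on }P\cap Q,\qquad F'-F=\sum_{i\text{ discarded}}|h_i|\ \text{on }Q.
\end{equation}

\emph{Step 2: the law hardly changes.} The density of $y_i'$ relative to that of $y_i$ is $1+\xi_i$. Here $\xi_i$ equals $-R^{-9}\pi_i$ on $Y_i$, equals $R^{-9}\pi_i\Pr(y_i\in Y_i)/\Pr(y_i\in U_0)$ on $U_0$, and vanishes elsewhere. Since $\Pr(y_i\in U_0)=\Omega(1/R)$ and $\Pr(y_i\in Y_i)=O(Rb_i)$, we have
\[
\EE\xi_i=0,\qquad|\xi_i|=O(R^{-8}\pi_i),\qquad\EE|\xi_i|=O(R^{-8}\pi_ib_i).
\]
Therefore $\sum_i\EE\xi_i^2=O(R^{-16})\sum_i\Psi(b_i)=O(R^{-3})$. Let $\Lambda=\prod_i(1+\xi_i)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\EE\Lambda^R\le\prod_i\EE e^{R\xi_i}\le\exp\Big(R^2\sum_i\EE\xi_i^2\Big)\le2 .
\]
Splitting according to whether $\Lambda\le2$ gives
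\begin{equation}\label{change}
\Pr(y'\in\mathcal E_P)=\EE[\Lambda\,1(y\in\mathcal E_P)]\le2\Pr(y\in\mathcal E_P)+2^{2-R}.
\end{equation}

\emph{Step 3: the objective rises away from the cell.} We claim that, with probability $1-e^{-\Omega(R)}$,
\begin{equation}\label{rise}
F'(\beta)-F(\beta)>4R^2\eta\qquad\text{for all }\beta\in Q\setminus(t+K).
\end{equation}
Let $\Sigma=\{\delta\in K:\Phi(\delta)=R^{13}\}$. By a volume argument, $\Sigma$ has a subset $\mathcal N$ of size $O(1)$ with $\Sigma\subseteq\mathcal N+\frac{\kappa}{2d^3}K$. For $\delta\in\mathcal N$, let
\[
I(\delta)=\{i:b_i>0,\ |X_i\delta|\ge b_i/(2d^3)\}.
\]
By \eqref{psi} and Proposition~\ref{cells}(a), the other indices contribute at most $R^{13}/2$ to $\Phi(\delta)$. Hence $\sum_{i\in I(\delta)}\Psi(b_i)\ge R^{13}/2$.

For $i\in I(\delta)$ we have $a_i<\kappa|X_i\delta|$ and $|X_i\delta|\le b_i$. So by Proposition~\ref{entry}, the set $X_it+W_i(X_i\delta)$ lies in $Y_i$ and has volume $\Omega(b_i)$. Define
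\[
Z(\delta)=\sum_{i\in I(\delta)}\pi_i\,1\{r_i\in W_i(X_i\delta)\text{ and }i\text{ is discarded}\}.
\]
Its summands are independent and lie in $[0,1]$, and
\[
\EE Z(\delta)\ge\sum_{i\in I(\delta)}\pi_i\cdot\Omega(b_i/R)\cdot R^{-9}\pi_i=\Omega(R^3).
\]
By Chernoff's bound, with probability $1-e^{-\Omega(R)}$ we have $Z(\delta)=\Omega(R^3)$ for all $\delta\in\mathcal N$. Assume that this holds.

Let $\beta\in Q\setminus(t+K)$. Since $|\beta-t|\le\tau$, we must have $\Phi(\beta-t)>R^{13}$. So $\beta-t=u\delta'$ with $u>1$ and $\delta'\in\Sigma$. Choose $\delta\in\mathcal N$ with $\delta'-\delta\in\frac{\kappa}{2d^3}K$. For $i\in I(\delta)$,
\[
|X_i\delta'-X_i\delta|\le\kappa b_i/(2d^3)\le\kappa|X_i\delta|,\qquad|uX_i\delta'|\le\tau .
\]
By Proposition~\ref{entry}, every index counted in $Z(\delta)$ has $|h_i(\beta)|=\Omega(b_i^\alpha)$. Also $b_i^\alpha\ge\eta\pi_i$. Thus \eqref{monotone} gives $F'(\beta)-F(\beta)=\Omega(\eta Z(\delta))=\Omega(R^3\eta)$, which proves \eqref{rise}.

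\emph{Step 4: conclusion.} Suppose that $P$ is near-optimal and that \eqref{rise} holds. Then every $\beta\in Q\setminus(t+K)$ satisfies
\[
F'(\beta)>\min_QF+4R^2\eta\ge\min_{P\cap Q}F=\min_{P\cap Q}F'.
\]
Hence $y'\in\mathcal E_P$, and \eqref{key} follows from \eqref{change}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mathcal G$ be the event that $A$ is regular and the conclusion of Proposition~\ref{accuracy} holds. Its complement has probability at most $2n^{-d-5}$. On $\mathcal G$ the algorithm does not report failure, and $|v_P-\min_{P\cap Q}F|\le R^2\eta$ for each listed cell.

Assume $\mathcal G$, and fix a block $Q$ and a minimizer $\beta^\circ$ of $F$ on $Q$. Every listed cell has $v_P\ge F(\beta^\circ)-R^2\eta$. A listed cell that contains $\beta^\circ$ has $v_P\le F(\beta^\circ)+R^2\eta$, so it is kept. By induction on the levels, every cell containing $\beta^\circ$ is listed and kept. It follows that every kept cell has $v_P\le F(\beta^\circ)+3R^2\eta$, and hence is near-optimal.

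Let $P$ be a last-level cell containing $\beta^\circ$, and let $I=\{i:y_i-X_i\beta^\circ\in C_i\}$. By Proposition~\ref{rough}(a), $I_P\subseteq I\subseteq I_P\cup J_P$. So Step 3 of the algorithm solves the subproblem for $I$, and its solution $\hat\beta$ satisfies
\[
F(\hat\beta)\le\sum_{i\in I}f_i(y_i-X_i\hat\beta)\le\sum_{i\in I}f_i(y_i-X_i\beta^\circ)=F(\beta^\circ).
\]
This holds for every block, so the output is a global minimizer.

There are $O(1)$ blocks and $O(\log n)$ levels, and constructing all the parallelepipeds $P^0$ takes $n(\log n)^{O(1)}$ operations. By Propositions \ref{cells}(b) and~\ref{count}, the number of cells listed on $\mathcal G$ has expectation $O(R^{23d}\log n)$. By Section~\ref{sec:cost}, each costs $nR^{O(1)}$ operations. Each also leads to at most $2^D$ convex subproblems and evaluations of $F$.

Outside $\mathcal G$, the stopping rule preserves these bounds per cell, and there are $O(n^{d+1}\log n)$ cells in all. The cost is then at most $n^{d+3}$, which contributes $o(1)$ to the expectation. In total the algorithm uses $nR^{O(1)}$ operations and $R^{O(1)}$ convex subproblems in expectation, where $R=e^{O(\sqrt{\log n})}$.
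\end{proof}

\end{document}
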